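# Global convergence analysis of Newton's method with a frozen determinant for polynomial systems without zeros at infinity

Claude

*Autonomous unpublished manuscript*

**MSC:** 65H10, 65H20, 37F75

**Keywords:** Frozen Newton-like method; Polynomial system; Global convergence; Universal set of initial points; Singular zero

## Abstract

We study the Newton-like method in which only the Jacobian determinant is frozen at the initial point. We apply it to systems of $k\ge2$ complex polynomial equations of degree $d\ge2$ in $k$ unknowns, without zeros at infinity. For every compact family of such systems there is one finite set of initial points from which the method finds every zero, of any multiplicity, of every member. If the members have the same leading part and lie in an affine space of dimension $N$, fewer than $2k(N+1)d^k$ points suffice, whereas a generic system has $d^k$ zeros. Moreover, for each system the proportion of convergent initial points on a sphere tends to one as the radius grows. No step-size control is used. The initial points lie at a large distance, which we do not compute, and no efficiency is claimed for the frozen phase.

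## 1. Introduction

Let $k\ge 2$ and let $F:\mathbb C^k\to\mathbb C^k$ be a polynomial map. We are concerned with finding all solutions $p$ of the equation

$$F(x)=0. \tag{1.1}$$

Such systems arise, for instance, from differential and integral equations with polynomial nonlinearities. Newton's method

$$x_{n+1}=x_n-F'(x_n)^{-1}F(x_n) \tag{1.2}$$

converges rapidly if $x_0$ is close to a simple zero. Argyros and George [1] proposed a common local and semi-local theory for frozen methods of the form

$$x_{n+1}=x_n-L(x_{s_n},x_{t_n})^{-1}F(x_n),\qquad s_n\le t_n\le n, \tag{1.3}$$

with the aim of enlarging the convergence domain. Criteria of this kind still require an initial point adapted to the equation and to the zero. We ask whether a suitable kind of freezing allows the initial points to be chosen before the equation is known.

Let $\operatorname{adj}$ denote the adjugate matrix and put

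$$J(x)=\det F'(x),\qquad V(x)=\operatorname{adj}(F'(x))\,F(x).$$

Taking $t_n=n$ and $L(y,x)=J(y)J(x)^{-1}F'(x)$ in (1.3) gives

$$x_{n+1}=x_n-\frac{V(x_n)}{J(x_{s_n})}. \tag{1.4}$$

The two extreme schedules are the following.

*Newton's method (1.2):* $s_n=n$.

*The frozen determinant method:* $s_n=0$, that is,

$$x_{n+1}=x_n-\frac{\operatorname{adj}(F'(x_n))\,F(x_n)}{\det F'(x_0)}. \tag{1.5}$$

Method (1.5) is defined for all $n$ as soon as $J(x_0)\ne0$. For a single equation the adjugate equals $1$, and (1.5) is the classical modified Newton method.

For one polynomial of degree $d$ with roots in the unit disc, Hubbard, Schleicher and Sutherland [2] found about $1.11\,d\log^2d$ initial points from which Newton's method finds all roots. With random points, $O(d(\log\log d)^2)$ suffice [3], and iteration counts are given in [4]. We know of no such theorem for a Newton-like iteration in several variables. There the dynamics is intricate already for two quadratic equations [5], and a singular zero may repel Newton's method [6]. Shub and Smale [7] constructed an iteration, using complex conjugation, that converges for generic systems and initial points. Homotopy methods reach all isolated zeros with probability one, but rely on adaptive path tracking and on special procedures at singular zeros [8].

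For systems of degree $d\ge 2$ without zeros at infinity we prove the following.

1. Every compact family of systems has one finite set of initial points from which (1.5) finds all zeros of all members. The zeros may be singular or arbitrarily close together.
2. If the members also have the same leading part and lie in an affine space of dimension $N$, fewer than $2k(N+1)d^k$ points suffice. A random set of fewer than $2kd^k$ points works for each member with any prescribed probability less than one.
3. For each system, method (1.5) converges to a zero from all sufficiently distant points of almost every ray.
4. At a simple zero reached as in item 1, refreshing the determinant at every step after a sufficiently long frozen phase gives quadratic convergence.

These results concern convergence domains. A step of (1.5) is no cheaper than a Newton step, the required distance of the initial points is not made explicit, and the frozen phase is slow.

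The vector field $V$ is that of Branin [9] and of Smale's global Newton method [10]. Over the reals it need not lead to a zero [11]. We use it in complex time. Lemma 2.8 carries over to algebraic curves the periodic and parabolic domains known for polynomial vector fields in one variable [12,13]. Lemma 2.9 is in the spirit of Lipschitz equisingularity [14], and our choice of $N+1$ directions follows the idea of correct test sequences [15].

Section 2 contains the global analysis and Section 3 the local analysis. Special cases and examples follow in Section 4, and Section 5 concludes.

## 2. Global convergence analysis

Norms are Euclidean, $U(x,r)$ is an open ball, and $z_1,\dots,z_k$ are the coordinates of $\mathbb C^k$. The *leading part* $H$ of a map $F$ of degree at most $d$ is its homogeneous part of degree $d$. We use the conditions $(\mathcal A)$:

**(a1)** $k\ge2$, $d\ge2$, and $\mathcal P$ is a compact set of polynomial maps $\mathbb C^k\to\mathbb C^k$ of degree at most $d$.

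**(a2)** The leading part of each $F\in\mathcal P$ vanishes only at the origin.

**(a3)** All members of $\mathcal P$ have the same leading part $H$, and $\mathcal P$ lies in a complex affine space of dimension $N$.

Put

$$m=k(d-1),\qquad \ell=d^{k-1},\qquad M=\ell(m+1).$$

The basin $\mathcal B(p)$ of a zero $p$ consists of those $x_0$ for which $J(x_0)\neq0$ and (1.5) converges to $p$. A set *finds all zeros* of $F$ if it meets every basin. We consider the truncated cones

$$\Gamma(y,\varepsilon,R_0)=\{Rx:\ R\ge R_0,\ \|x-y\|\le\varepsilon\}.$$

Call $v\in\mathbb C^{k-1}$ *admissible* for $F$ if every solution $\xi$ of $H(\xi)=(1,v)$ has $\det H'(\xi)\ne0$ and no zero coordinate. By (a2) and Bézout's theorem there are then $d^k$ solutions, with $d$ on each of $\ell$ lines through the origin. Choose one solution $\xi_\nu(v)$ on each line and define

$$\Sigma(v)=\big\{e^{2\pi i j/(2m+1)}\xi_\nu(v):\ 0\le j\le 2m,\ 1\le\nu\le\ell\big\}. \tag{2.1}$$

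This set has $(2m+1)\ell<2kd^k$ points and depends on $F$ only through $H$.

**Remark 2.1.** We comment on the conditions in turn.

(a1) Compactness plays the role of the normalization of the roots in [2].

(a2) This says that $F$ has no zeros at infinity. Then $F$ has exactly $d^k$ zeros, counted with multiplicity. Nothing is assumed about $F'$ at these zeros. The map $H$ is proper, so the image of $\{z_1\cdots z_k\det H'=0\}$ is a proper algebraic cone. Hence all $v$ outside a proper algebraic subset are admissible.

(a3) This condition is used only to bound the number of initial points.

**Example 2.2.** Freezing the whole Jacobian behaves differently. Let $F=(z_1^2+z_2,\ z_2^2+z_1)$ and $x_0=(a,b)$, with $4ab\ne1$. At the simple zero $0$, the map $x\mapsto x-F'(x_0)^{-1}F(x)$ has multipliers

$$1-\big(1\pm2\sqrt{ab}\big)^{-1}.$$

One of them has modulus greater than $1$ whenever $|\operatorname{Re}\sqrt{ab}|>1/4$. So this zero is unstable for all but a vanishing proportion of the points of a large sphere. For method (1.5), the derivative at a simple zero $p$ is the scalar $1-J(p)/J(x_0)$.

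Next we state the main results.

**Theorem 2.3.** *Assume (a1) and (a2).*

*(i) There are $\varepsilon,R_0,C>0$ such that, for every $F\in\mathcal P$ and every zero $p$ of $F$, some unit vector $y$ satisfies $\Gamma(y,\varepsilon,R_0)\subset\mathcal B(p)$. For $x_0$ in this cone,*

$$\|x_n-p\|\le C\big(\|x_0\|^m/n\big)^{1/M}\qquad\text{for } n\ge\|x_0\|^m. \tag{2.2}$$

*In particular, if $E$ is a finite $\varepsilon$-net of the unit sphere and $R\ge R_0$, then $RE$ finds all zeros of all members of $\mathcal P$.*

*(ii) Fix $F\in\mathcal P$. For almost every unit vector $y$, some truncated cone about $y$ lies in a basin. Hence the proportion of the sphere $\|x_0\|=R$ from which (1.5) converges to a zero tends to $1$ as $R\to\infty$.*

**Theorem 2.4.** *Assume (a1)–(a3).*

*(i) For almost every $(v^0,\dots,v^N)\in(\mathbb C^{k-1})^{N+1}$ there is $R_0$ such that, for $R\ge R_0$, the set*

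$$R\,\Sigma(v^0)\cup\dots\cup R\,\Sigma(v^N)$$

*finds all zeros of all members of $\mathcal P$. It has fewer than $2k(N+1)d^k$ points.*

*(ii) Let $v$ be random with an absolutely continuous distribution, and let $\eta>0$. There is $R_0$ such that, for every $F\in\mathcal P$ and $R\ge R_0$, the set $R\,\Sigma(v)$ finds all zeros of $F$ with probability at least $1-\eta$.*

*(iii) For every admissible $v$ and every $F\in\mathcal P$, the set $R\,\Sigma(v)$ meets the basins of all simple zeros of $F$ once $R\ge R_0(F,v)$.*

The proofs use seven lemmas. Method (1.5) is Euler's method, with the complex step $h=1/J(x_0)$, for

$$Y'(\zeta)=-V(Y(\zeta)). \tag{2.3}$$

We show that every zero is the limit of a solution that comes from infinity and exists on a half-plane of times. We then show that a sector of this half-plane survives perturbation and discretization, uniformly in $F$.

Write $F=(F_1,\widehat F)$ and $\mathcal C_v=\{x:\widehat F(x)=vF_1(x)\}$. Every zero of $F$ lies on every $\mathcal C_v$. Since

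$$F'V=JF, \tag{2.4}$$

a solution of (2.3) that meets $\mathcal C_v$ stays in $\mathcal C_v$. By Cramer's rule, $V_j$ is the determinant of $F'$ with its $j$th column replaced by $F$. Subtracting multiples of the first row gives

$$V_j=\pm F_1A_j\quad\text{on }\mathcal C_v, \tag{2.5}$$

where $A_j$ is the minor of $(\widehat F-vF_1)'$ obtained by deleting column $j$.

The pairs $(F,v)$ for which $F$ has no zeros at infinity and $v$ is admissible form an open set. In the lemmas, $(F,v)$ ranges over a compact subset $\mathcal K$ of it. Unless stated otherwise, the positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $\mathcal K$. Put $a_\nu=\det H'(\xi_\nu)$. On a ball of admissible values of $v$ we choose $\xi_\nu$ and $\log a_\nu$ holomorphically.

**Lemma 2.5.** *Equation (2.3) has solutions $\Phi_\nu(\zeta,v)\in\mathcal C_v$, $1\le\nu\le\ell$, defined for $0<|\zeta|<c$ on the Riemann surface of the logarithm and holomorphic in $v$, with*

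$$\Phi_\nu(\zeta,v)=\Big(\frac{d}{ma_\nu\zeta}\Big)^{1/m}\xi_\nu+O(1). \tag{2.6}$$

*They are unchanged when $\arg\zeta$ increases by $2\pi m$. Every $x\in\mathcal C_v$ with $\|x\|\ge C$ is a value $\Phi_\nu(\zeta,v)$ with $|\zeta|\asymp\|x\|^{-m}$.*

**Proof.** The equation $F(\lambda y)=\lambda^d(1,v)$ reads $H(y)+O(1/\lambda)=(1,v)$. For large $|\lambda|$, the implicit function theorem gives holomorphic branches

$$X_\nu(\lambda,v)=\lambda\xi_\nu+O(1),\qquad F(X_\nu)=\lambda^d(1,v).$$

Conversely, let $x\in\mathcal C_v$ be large. Then $|F_1(x)|\asymp\|x\|^d$. If $\lambda^d=F_1(x)$, the point $x/\lambda$ is close to a solution of $H(\xi)=(1,v)$. For exactly one choice of $\lambda$ this solution is one of the $\xi_\nu$, and then $x=X_\nu(\lambda,v)$.

Differentiating $F(X_\nu)=\lambda^d(1,v)$ and multiplying by the adjugate gives

$$V(X_\nu)=d^{-1}\lambda J(X_\nu)\,\partial_\lambda X_\nu .$$

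So on this branch (2.3) says that the function

$$T_\nu(\lambda,v)=d\int_\lambda^\infty\frac{\mathrm du}{u\,J(X_\nu(u,v))}=\frac{d}{ma_\nu\lambda^m}\big(1+O(1/\lambda)\big) \tag{2.7}$$

has derivative $1$ with respect to $\zeta$. The function $(ma_\nu T_\nu/d)^{1/m}=\lambda^{-1}+O(\lambda^{-2})$ is holomorphic and invertible in $1/\lambda$ near $0$. Solve $T_\nu=\zeta$ for $\lambda$ and substitute in $X_\nu$. □

**Lemma 2.6.** *There is a polynomial $P$ in $y,z\in\mathbb C$, in $v$ and in the coefficients of $F$, depending only on $k$ and $d$, such that*

$$P(y,z,v)=\beta\prod_x\big(y-V_1(x)\big). \tag{2.8}$$

*Here $x$ runs over the $\ell$ points of $\mathcal C_v$ with first coordinate $z$, counted with multiplicity, and $\beta$ is independent of $y,z$, with $|\beta|\asymp1$.*

*The polynomial $Q(z,v)=P(0,z,v)$ has degree $M$ in $z$. Its leading coefficient has modulus at least $c$, and its roots lie in a fixed disc $|z|<r_0$. Over the set where $v$ is admissible and $Q(z,v)\ne0$, the points $x$ form an unbranched holomorphic covering.*

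**Proof.** We use Poisson's formula [16, Ch. 3, §3]. Suppose that $r$ polynomials of degree $d$ in $r$ variables have leading forms with no common nonzero root. Then they have $d^r$ common roots, counted with multiplicity. Their resultant with a further polynomial $g$ equals, up to sign, the product of the values of $g$ at these roots times a power of the nonzero resultant of the leading forms.

Apply this to $\widehat F-vF_1$ and $g=y-V_1$, in the variables $z_2,\dots,z_k$, with $z_1=z$. The hypothesis holds because no $\xi_\nu$ has first coordinate zero. This gives (2.8).

By Lemma 2.5, $\|x\|\le C(1+|z|)$ on $\mathcal C_v$, and $|V_1(x)|\asymp|z|^{m+1}$ for large $|z|$. Hence $|Q|\asymp|z|^M$ for large $|z|$, which proves the assertions on $Q$. Where $Q\ne0$, formula (2.5) gives $A_1\ne0$. So the projection is proper and locally biholomorphic there. □

We shall need to exclude collisions of roots of $Q$. Let $q_M$ be its leading coefficient and $b_1,\dots,b_M$ its roots. For $1\le r\le M$, the subdiscriminant

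$$\Delta_r(v;F)=q_M^{2r-2}\sum_{|I|=r}\ \prod_{j<j',\ j,j'\in I}(b_j-b_{j'})^2$$

is a polynomial in $v$ and the coefficients of $F$. The number of distinct roots is the largest $r$ with $\Delta_r\ne0$. Let $r(F)$ be the maximum of this number over admissible $v$, and put $\Delta_F=\Delta_{r(F)}(\cdot\,;F)$. This is a nonzero polynomial whose degree is bounded in terms of $k$ and $d$. On a ball of admissible values where $\Delta_F\ne0$, the number of distinct roots is constant, so they are holomorphic functions of $v$.

For $0<\sigma\le\pi/2$ let $S(\varphi,\sigma)=\{\zeta\ne0:|\arg\zeta-\varphi|<\sigma\}$, regarded as a subset of the Riemann surface of the logarithm. If $\Phi_\nu$ can be continued along every ray of a sector, it extends holomorphically to that sector. If this holds for all $v$ in a ball, the extension is holomorphic in $(\zeta,v)$. Both facts follow from the holomorphic dependence of solutions on parameters.

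**Lemma 2.7.** *If $Y$ is a solution of (2.3) on a disc $U(\zeta,s)$, with values in $\mathcal C_v$, then*

$$\|Y(\zeta)\|\le C(1+s^{-1/m}),\qquad\text{and}\qquad \|Y'(\zeta)\|\le Cs^{-1-1/M}\ \text{ if }s\ge1. \tag{2.9}$$

*A solution on $S(\varphi,\sigma)$ with values in $\mathcal C_v$ has the same limit $q$ along all rays. Moreover $V(q)=0$, and*

$$\|Y(\zeta)-q\|\le C_\sigma|\zeta|^{-1/M}\qquad\text{for }\zeta\in S(\varphi,\sigma/2),\ |\zeta|\ge1. \tag{2.10}$$

**Proof.** If $Y(\zeta)$ is large, then $Y(\zeta)=\Phi_\nu(T,v)$ with $|T|\le C\|Y(\zeta)\|^{-m}$. By uniqueness the solution blows up at $\zeta-T$, so $s\le|T|$. This is the first bound.

Let $s\ge1$. The first bound shows that $\|Y\|\le C$ on $U(\zeta,3s/4)$. By Cauchy's estimate, $\|V(Y)\|\le C/s$ on $U(\zeta,s/2)$. The other factors in (2.8) are bounded, so $|Q(Y_1,v)|\le C/s$ there.

Thus the connected set $Y_1(U(\zeta,s/2))$ lies within distance $Cs^{-1/M}$ of the $M$ roots of $Q$, and it has diameter at most $Cs^{-1/M}$. Cauchy's estimate now gives $|Y_1'(\zeta)|\le Cs^{-1-1/M}$. No coordinate of any $\xi_\nu$ vanishes, so Lemma 2.6 and this argument apply to every coordinate.

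The assertions on sectors follow by integrating $Y'$ along rays and circular arcs. □

**Lemma 2.8.** *For every zero $p$ of $F$ and every admissible $v$ there are $\nu$ and $\varphi_p$ such that $\Phi_\nu(\cdot,v)$ extends to the half-plane $S(\varphi_p,\pi/2)$ and has limit $p$.*

**Proof.** The set $\mathcal C_v$ is defined by $k-1$ equations, so $p$ is not isolated in it. By Lemma 2.6, $V$ has only finitely many zeros on $\mathcal C_v$. Choose $y_j\in\mathcal C_v$ with $y_j\to p$ and $V(y_j)\ne0$. Let $Y^j$ be the solution with $Y^j(0)=y_j$, and let $\rho_j$ be its radius of convergence. By (2.9), an entire solution is constant, so $\rho_j<\infty$. Since $V(p)=0$, Gronwall's inequality gives $\rho_j\to\infty$.

Let $\zeta_j$ be a singular point on the circle of convergence. Then $Y^j\to\infty$ as $\zeta\to\zeta_j$ within the disc, since otherwise the local existence theorem would continue $Y^j$ across $\zeta_j$. Near $\zeta_j$ the solution therefore lies on one branch $X_\nu$. Along it, the function (2.7) has derivative $1$ and tends to $0$, so it equals $\zeta-\zeta_j$.

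After a translation, we conclude that $\Phi_\nu$ extends to a disc $U(\rho_je^{i\varphi_j},\rho_j)$, with $\varphi_j\in[0,2\pi m]$, and takes the value $y_j$ at its center. Pass to a subsequence for which $\nu$ is fixed and $\varphi_j\to\varphi_p$. Every bounded initial segment of a ray of $S(\varphi_p,\pi/2)$ lies in these discs for large $j$. Hence $\Phi_\nu$ extends to the half-plane.

By (2.9),

$$\|\Phi_\nu(te^{i\varphi_j},v)-y_j\|\le Ct^{-1/M}\qquad(1\le t\le\rho_j).$$

Letting $j\to\infty$ and then $t\to\infty$ shows that the limit is $p$. □

The next lemma provides the uniformity. Its constants do not depend on the distances between the zeros.

**Lemma 2.9.** *Let $\delta>0$ and $0<\sigma\le\pi/4$. There is $\delta'=\delta'(\mathcal K,\delta,\sigma)\in(0,\delta)$ with the following property. Suppose that $\{F\}\times U(v^*,\delta)\subset\mathcal K$, that $\Delta_F$ has no zero in $U(v^*,\delta)$, and that $\Phi_\nu(\cdot,v^*)$ extends to $S(\varphi,2\sigma)$. Then $\Phi_\nu(\cdot,v)$ extends to $S(\varphi,\sigma)$ for all $v\in U(v^*,\delta')$.*

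**Proof.** We begin with a general estimate. Let $f$ be holomorphic and zero-free in $|\tau|<r$, with $A(f(\tau),\tau)=0$ for a nonzero polynomial $A$ of degree at most $e$. Then

$$|\log(f(\tau)/f(0))|\le C_e|\tau|/r\qquad\text{for }|\tau|\le r/2. \tag{2.11}$$

Indeed, we may take $A$ irreducible. Then $f$ is constant or takes each value at most $e$ times, so the range of $\log f$ contains no disc of radius greater than $\pi e$. By Bloch's theorem, the range of a holomorphic function $g$ on $U(\tau,r/2)$ contains a disc of radius $c_0r|g'(\tau)|$, with $c_0$ absolute. Hence $|f'/f|\le C_e/r$ for $|\tau|\le r/2$, and (2.11) follows.

Fix a unit vector $\mathbf e$ and put $v_\tau=v^*+\tau\mathbf e$ for $|\tau|<\delta$. Let $b_j(\tau)$ be the distinct roots of $Q(\cdot,v_\tau)$.

*Step 1: motion of the roots.* Each difference $b_j-b_{j'}$ with $j\neq j'$ is zero-free. It is a root, in $y$, of the resultant of $Q(z+y,v_\tau)$ and $Q(z,v_\tau)$ with respect to $z$. So (2.11) applies to it with bounded degree. Also $|b_j(\tau)-b_j(0)|\le2r_0|\tau|/\delta$ by the Schwarz lemma. Consequently, for $|\tau|\le\delta/2$, the function

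$$w_\tau(b_j(0))=b_j(\tau)-b_j(0),\qquad w_\tau(z)=0\ \text{ for }|z|\ge2r_0,$$

has Lipschitz constant at most $L_\tau=C|\tau|/\delta$.

Extend its real part to $\mathbb C$ by McShane's formula $\min_y(\operatorname{Re}w_\tau(y)+L_\tau|z-y|)$, and its imaginary part likewise. The extension is continuous in $(\tau,z)$, is $2L_\tau$-Lipschitz, and vanishes for $\tau=0$. Fix $c_1\le1/2$ such that $2L_\tau\le1/8$ for $|\tau|<c_1\delta$. Then $z\mapsto z+w_\tau(z)$ is injective and takes $b_j(0)$ to $b_j(\tau)$.

Let $\mathcal C_v^\circ$ be the part of $\mathcal C_v$ where $Q(z_1,v)\ne0$. Lifting along real $\tau\in[0,c_1\delta/2]$ through the covering of Lemma 2.6 gives continuous maps

$$G_\tau:\mathcal C_{v^*}^\circ\to\mathcal C_{v_\tau}^\circ,\qquad G_0=\mathrm{id},$$

that change the first coordinate from $z$ to $z+w_\tau(z)$.

*Step 2: change of the vector field.* We claim that

$$\left|\frac{V_1(G_\tau x)}{V_1(x)}-1\right|\le \frac{C\tau}{\delta}\qquad(x\in\mathcal C_{v^*}^\circ). \tag{2.12}$$

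Let $z$ be the first coordinate of $x$. Let $b$ be a root for which $\rho=|z-b(0)|$ is smallest, so that $|b(0)-b_j(0)|\le2|z-b_j(0)|$ for all $j$. On the bidisc $|u|<\rho/2$, $|\tau|<c_1\delta$, the point $Z(u,\tau)=z+u+b(\tau)-b(0)$ satisfies

$$|Z(u,\tau)-b_j(\tau)|\ge\Big(1-\frac12-\frac28\Big)|z-b_j(0)|>0 .$$

The bidisc therefore lifts through $x$, and $V_1$ becomes a zero-free holomorphic function $f(u,\tau)$ on it.

For fixed $\tau$, this function satisfies $P(f,Z,v_\tau)=0$. The function $f(0,\tau)$ is a root, in $y$, of the resultant of $Q(t,v_\tau)$ and $P(y,z+t-b(0),v_\tau)$ with respect to $t$. This resultant is a polynomial in $(y,\tau)$ of bounded degree, and it is nonzero because $\beta\ne0$. Applying (2.11) in each variable gives

$$|\log(f(u,\tau)/f(0,0))|\le C\big(|u|/\rho+|\tau|/\delta\big)$$

on the bidisc of half the size. The point $G_\tau x$ corresponds to $u=w_\tau(z)-w_\tau(b(0))$, for which $|u|\le2L_\tau\rho$. This proves (2.12).

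*Step 3: change of time.* The holomorphic form $\omega=-\mathrm dz_1/V_1$ on $\mathcal C_v^\circ$ equals $\mathrm d\zeta$ along solutions. Write $\Phi=\Phi_\nu(\cdot,v^*)$ and $S=S(\varphi,2\sigma)$. The set $E$ of points of $S$ at which $\Phi\notin\mathcal C_{v^*}^\circ$ is discrete. By Steps 1 and 2, every rectifiable path $\gamma$ in $S\setminus E$ satisfies

$$\Big|\int_{G_\tau\circ\Phi\circ\gamma}\omega-\int_\gamma \mathrm d\zeta\Big|\le\alpha\,\operatorname{length}(\gamma),\qquad\alpha=C\tau/\delta. \tag{2.13}$$

For a loop, the first integral depends only on the homotopy class. By (2.13) it vanishes for small circles about points of $E$, and hence for all loops. It therefore defines a primitive $\Theta_\tau$ on $S\setminus E$. Since $S$ is convex, $\Theta_\tau-\mathrm{id}$ extends to an $\alpha$-Lipschitz function on $S$.

For small $\zeta$, the point $G_\tau\Phi(\zeta)$ lies on the branch $X_\nu(\cdot,v_\tau)$. We normalize $\Theta_\tau$ to equal (2.7) there. Then $\Theta_\tau(\zeta)\to0$ as $\zeta\to0$, so

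$$|\Theta_\tau(\zeta)-\zeta|\le\alpha|\zeta|. \tag{2.14}$$

Choose $\delta'\le c_1\delta/2$ such that $2\alpha<\sin\sigma$ for $\tau<\delta'$. For $\zeta'\in S(\varphi,\sigma)$, the closed disc $|\zeta-\zeta'|\le2\alpha|\zeta'|$ lies in $S$. The map $\zeta\mapsto\zeta'+\zeta-\Theta_\tau(\zeta)$ is a contraction of this disc into itself. So the bi-Lipschitz map $\Theta_\tau$ has an inverse on $S(\varphi,\sigma)$.

Off a discrete set, $G_\tau\circ\Phi\circ\Theta_\tau^{-1}$ is a local inverse of a primitive of $\omega$. It is therefore a holomorphic solution of (2.3). It is locally bounded, because its first coordinate is, so the singularities are removable. Near $0$ it is a branch of $\Phi_\nu(\cdot,v_\tau)$. By (2.14) and continuity in $\tau$, it is the branch belonging to $S(\varphi,\sigma)$. □

We now pass from the differential equation to the iteration.

**Lemma 2.10.** *Suppose that $\{F\}\times U(v^*,\delta')\subset\mathcal K$. Let $\theta\in\mathbb R$ and*

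$$\varphi=-\arg a_\nu(v^*)-m\theta. \tag{2.15}$$

*Suppose that $\Phi_\nu(\cdot,v)$ extends to $S(\varphi,\sigma)$ for all $v\in U(v^*,\delta')$. Then the limit $p$ of $\Phi_\nu(\cdot,v^*)$ is a zero of $F$, and*

$$\Gamma\big(e^{i\theta}\xi_\nu(v^*),\varepsilon,R_0\big)\subset\mathcal B(p).$$

*Estimate (2.2) holds on this cone. The constants $\varepsilon,R_0,C$ depend only on $\mathcal K$, $\delta'$ and $\sigma$.*

**Proof.** In this proof constants may depend on $\delta'$ and $\sigma$. Write $\Phi=\Phi_\nu$ and $\langle x\rangle=1+\|x\|$.

*Step 1: the limit.* By (2.10), the limit $q(v)$ of $\Phi(\cdot,v)$ is holomorphic in $v$. It lies in $\mathcal C_v$, and $V(q(v))=0$. Differentiating $(\widehat F-vF_1)(q(v))=0$ gives

$$(\widehat F-vF_1)'\,q'(v)=F_1(q(v))\,I_{k-1}.$$

If $F_1(q(v))\neq0$, then some minor $A_j$ is nonzero, and (2.5) contradicts $V(q(v))=0$. Hence $F(q(v))=0$ for all $v$. Since $F$ has finitely many zeros, $q(v)\equiv p$.

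A nonconstant solution meets no zero of $V$. Thus $\partial_\zeta\Phi\ne0$, $F_1(\Phi)\ne0$ and $(\widehat F/F_1)(\Phi)=v$, so $\Phi$ is locally biholomorphic. On $\Omega=S(\varphi,\sigma/2)\times U(v^*,\delta'/2)$, formulas (2.6), (2.9) and Cauchy's estimate in $v$ give

$$\langle\Phi\rangle\asymp1+|\zeta|^{-1/m},\qquad\|\partial_v\Phi\|\le C\langle\Phi\rangle. \tag{2.16}$$

*Step 2: induction.* Let $n_0$ be a large integer. Suppose that $h=1/J(x_0)$ satisfies $|h|\le1/n_0$ and has an argument within $\sigma/8$ of $\varphi$. Consider, for $n\ge n_0$, the assertion

$$x_n=\Phi(\zeta_n,v_n),\qquad|\zeta_n-nh|\le\frac{\sigma n|h|}8,\qquad\|v_n-v^*\|\le\frac{\delta'}8+C_*\sum_{j=n_0}^{n-1}j^{-1-1/M}. \tag{2.17}$$

The constant $C_*$ is fixed below and does not depend on $n_0$. We take $n_0$ so large that the last bound is always at most $\delta'/4$.

Assume (2.17) for some $n$, and put

$$x=x_n,\qquad x(t)=x-thV(x)\ \ (0\le t\le1),\qquad\kappa=|h|\langle x\rangle^m,\qquad\mu=\kappa\frac{\|hV(x)\|}{\langle x\rangle}.$$

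Counting degrees gives

$$|J|+\|V'\|\le C\langle x\rangle^m,\qquad\|V\|\le C\langle x\rangle^{m+1-d}\|F\|\le C\langle x\rangle^{m+1},\qquad\|F''\|\le C\langle x\rangle^{d-2}. \tag{2.18}$$

By (2.16), $\kappa\le C(|h|+1/n)\le C/n_0$, and by (2.18), $\mu\le C\kappa^2$. When $|\zeta_n|\le1/\sin(\sigma/2)$, this gives $\mu\le Cn^{-2}$. Otherwise (2.9) gives $\mu\le C|h|^2|\zeta_n|^{-1-1/M}$. In both cases

$$\mu\le Cn^{-1-1/M}. \tag{2.19}$$

For large $n_0$, formulas (2.4) and (2.18) yield

$$\|V(x(t))-V(x)\|\le C\kappa\|V(x)\|\le\tfrac12\|V(x)\|, \tag{2.20}$$

$$\frac{\mathrm d}{\mathrm dt}F(x(t))=-hJ(x)F(x)+O\big(\langle x\rangle^{d-2}\|hV(x)\|^2\big)=-hJ(x)F(x)+O\big(\mu\|F(x)\|\big).$$

So along the segment, $\widehat F-v_nF_1$ and its derivative are $O(\mu\|F(x)\|)$. Also $|F_1|\asymp\|F(x)\|$ there, and the derivative of $F_1$ is $O(\kappa\|F(x)\|)$. Therefore $v(t)=(\widehat F/F_1)(x(t))$ satisfies

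$$\|\dot v(t)\|\le C\mu\le C_*n^{-1-1/M}, \tag{2.21}$$

which fixes $C_*$.

Lift the segment as $x(t)=\Phi(\zeta(t),v(t))$ for as long as the lift exists in $\Omega$. Differentiation gives

$$V(x(t))\,(\dot\zeta-h)=h\big(V(x)-V(x(t))\big)+\partial_v\Phi\,\dot v .$$

By (2.16), (2.20) and (2.21), the right side is $O(\kappa|h|\,\|V(x)\|)$. Hence

$$|\dot\zeta-h|\le C\kappa|h|\le\sigma|h|/8$$

for large $n_0$. Thus $|\zeta(t)-(n+t)h|\le\sigma(n+t)|h|/8$ and $\|v(t)-v^*\|\le\delta'/4$. The lift stays in a compact subset of $\Omega$, so it exists up to $t=1$. This proves (2.17) for $n+1$.

*Step 3: the first $n_0$ iterates.* By Euler's identity, the field $V$ associated with $H$ is $x\det H'(x)/d$. So method (1.5) for $H$, started at $y=e^{i\theta}\xi_\nu(v^*)$, produces the points $u_ny$, where

$$u_0=1,\qquad u_{n+1}=u_n-u_n^{m+1}/d .$$

Here $u_n$ decreases to $0$ and $u_{n+1}^{-m}-u_n^{-m}\to m/d$. Fix $n_0$ as required in Step 2, and so large that

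$$\big|d/(mu_{n_0}^m)-n_0\big|\le\sigma n_0/16 .$$

Let $\|x_0/R-y\|\le\varepsilon$. As $\varepsilon\to0$ and $R\to\infty$, the maps $R^{-d}F(R\,\cdot)$ tend to $H$. Hence, uniformly over $\mathcal K$ and $\theta$,

$$x_{n_0}/R-u_{n_0}y\to0,\qquad h\,a_\nu(v^*)R^me^{im\theta}\to1 .$$

It follows that $x_{n_0}=X_\nu(\lambda,v_{n_0})$, with $v_{n_0}-v^*\to0$ and $\lambda/(Ru_{n_0}e^{i\theta})\to1$. By (2.7), $x_{n_0}=\Phi(\zeta_{n_0},v_{n_0})$, where

$$\arg\zeta_{n_0}-\varphi\to0,\qquad\zeta_{n_0}/h\to d/(mu_{n_0}^m).$$

For small $\varepsilon$ and large $R$, the assumptions on $h$ therefore hold, and so does (2.17) for $n=n_0$.

Thus (2.17) holds for all $n\ge n_0$. Since $|\zeta_n|\asymp n\|x_0\|^{-m}$, formulas (2.10) and (2.16) give (2.2). □

**Lemma 2.11.** *Fix $F$, an admissible $v$, and $\nu$. For all but countably many $\varphi$, the solution $\Phi_\nu(\cdot,v)$ extends to some sector about the direction $\varphi$.*

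**Proof.** Let $\mathcal R$ be the compact Riemann surface of the irreducible component of $\mathcal C_v$ that contains the branch $X_\nu$. The form $\omega=-\mathrm dz_j/V_j$ is meromorphic on $\mathcal R$ and is independent of $j$, because $V$ is tangent to the curve. By (2.7), it has a zero of order $m-1\ge1$ at each point at infinity.

The function $F_1$ is nonconstant on $\mathcal R$ and has a pole at each point at infinity. It therefore vanishes at a point lying over a zero $p$ of $F$. There, choose $j$ for which $z_j-p_j$ has the least order of vanishing. Since $\|V(x)\|\le C\|x-p\|$ near $p$, the form $\omega$ has a pole at this point.

We use the following consequence of the trajectory structure of quadratic differentials [17, §11]. *Suppose that a meromorphic one-form on a compact connected Riemann surface has a pole, and that no trajectory of a given direction has both ends at zeros. Then every trajectory of that direction issuing from a zero tends to a pole.* Indeed, it would otherwise be recurrent, and would fill a region without poles whose boundary consists of trajectories joining zeros.

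The integrals of $\omega$ between zeros take only countably many values. So for all but countably many $\varphi$, the trajectory $\Phi_\nu(te^{i\varphi},v)$ exists for all $t>0$ and tends to a pole.

At a simple pole, a local coordinate puts the equation in the form $u'=-bu$. Convergence forces $\operatorname{Re}(be^{i\varphi})>0$, so a small disc is forward invariant for all nearby directions.

At a pole of order $r\ge2$, the equation is $u'=-bu^r(1+O(u))$. The function $w=u^{1-r}/((r-1)b)$ satisfies $w'=1+O(u)$. For large $L$, the region $\operatorname{Re}(we^{-i\varphi})>L$ is forward invariant for all nearby directions, and the trajectory enters it.

In both cases, continuous dependence shows that the solution exists along all rays close to the direction $\varphi$. □

**Proof of Theorems 2.3 and 2.4.**

*Step 1: one value of $v$.* Suppose that $\{F\}\times U(v^*,\delta)\subset\mathcal K$ and that $\Delta_F$ has no zero in $U(v^*,\delta)$. Let $p$ be a zero of $F$, and take $\nu,\varphi_p$ from Lemma 2.8.

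As $\theta$ runs through the multiples of $2\pi/(2m+1)$, the directions (2.15) have spacing $\pi-\pi/(2m+1)$. One of them therefore satisfies

$$S(\varphi,2\sigma)\subset S(\varphi_p,\pi/2),\qquad\sigma=\frac{\pi}{8m+4}.$$

By Lemmas 2.9 and 2.10, some $y\in\Sigma(v^*)$ satisfies $\Gamma(y,\varepsilon,R_0)\subset\mathcal B(p)$, and (2.2) holds there. The constants depend only on $\mathcal K$ and $\delta$.

*Step 2: $N+1$ values of $v$.* Let $F$ range over an affine space of dimension $N$. Consider the rational maps $F\mapsto[\Delta_r(\cdot\,;F)]$, $1\le r\le M$, into the projective space of polynomials in $v$ of a fixed bounded degree. Omit those $r$ for which $\Delta_r$ vanishes identically. The union $W$ of the closures of their images is a projective algebraic set of dimension at most $N$. It contains every $[\Delta_F]$.

Choose one polynomial in each irreducible component of $W$. For almost every $v^0$, none of them vanishes at $v^0$. Intersection with the hyperplane $\{\Delta:\Delta(v^0)=0\}$ then lowers the dimension. Repeating this argument, we find that for almost every $(v^0,\dots,v^N)$ no element of $W$ vanishes at all the $v^j$.

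By compactness, $\max_j|\Delta(v^j)|/\|\Delta\|$ has a positive lower bound on $W$. Hence there is $\delta>0$ such that every $\Delta_F$ is zero-free on at least one of the balls $U(v^j,\delta)$.

*Step 3: Theorem 2.4(i).* Almost every tuple consists of admissible values. Decrease $\delta$ so that the closed balls $\overline U(v^j,\delta)$ contain only admissible values. Apply Step 1 with $\mathcal K=\mathcal P\times\bigcup_j\overline U(v^j,\delta)$.

*Step 4: Theorem 2.3(i).* Fix $F^*\in\mathcal P$. Apply Step 2 to the space of all maps of degree at most $d$, with values $v^j$ admissible for $F^*$. For small $\delta$, the closed balls remain admissible for all $F$ in a compact neighborhood of $F^*$. Step 1 gives uniform cones for this neighborhood, and finitely many such neighborhoods cover $\mathcal P$. The norms of the points of the sets $\Sigma(v^j)$ are bounded above and below, so the axes can be normalized.

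*Step 5: Theorem 2.3(ii).* Let $\mathcal G$ be the set of $y\ne0$ about which some truncated cone lies in a basin. It is open and invariant under positive scaling. If $v$ is admissible and $\Delta_F(v)\ne0$, Lemmas 2.11, 2.9 and 2.10 show that $e^{i\theta}\xi_\nu(v)\in\mathcal G$ for all but countably many $\theta$.

For these $v$, the maps $(\lambda,v)\mapsto\lambda\xi_\nu(v)$ give local coordinates on $\mathbb C^k$ outside a proper algebraic subset. By Fubini's theorem, $\mathcal G$ has full measure. The assertion about spheres follows from Fatou's lemma.

*Step 6: Theorem 2.4(ii).* Choose a compact set of admissible values with probability at least $1-\eta/2$. We claim that for small $\delta$, every nonzero polynomial of the relevant bounded degree is zero-free on $U(v,\delta)$ with probability at least $1-\eta/2$.

Otherwise there are polynomials $D_j\to D$ of norm one such that $D_j$ vanishes somewhere in $U(v,1/j)$ with probability greater than $\eta/2$. Any $v$ for which this happens infinitely often is a zero of $D$. That event has probability zero, which is a contradiction.

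Now decrease $\delta$ so that the closed $\delta$-neighborhood of the chosen compact set is admissible, and apply Step 1.

*Step 7: Theorem 2.4(iii).* At a simple zero,

$$V(x)=J(p)(x-p)+O(\|x-p\|^2). \tag{2.22}$$

The solution of Lemma 2.8 tends to $p$ along every ray with $|\psi-\varphi_p|<\pi/2$. Thus $\operatorname{Re}(J(p)e^{i\psi})\ge0$ on an open interval of length $\pi$, and so the inequality is strict there.

Choose $\varphi$ and $\sigma$ as in Step 1. By (2.22), a small open ball about $p$ is forward invariant for all directions $|\psi-\varphi|\le\sigma$. At some common finite time, the solution is inside this ball on all these rays. By continuous dependence, the same holds for nearby values of $v$. Lemma 2.10 therefore applies without any assumption on $\Delta_F$. □

**Remark 2.12.** The proof never bounds $F'(x)^{-1}$. It uses instead the inequality $\|V\|\le C\|F\|$, which holds on bounded sets even at singular zeros. This makes the changes (2.21) in the direction of the residual summable.

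## 3. Local convergence analysis

Once the frozen phase has brought the iterate close to a simple zero, the determinant can be refreshed. In addition to (a1) and (a2), we use the conditions $(\mathcal B)$:

**(b1)** $p$ is a simple zero of $F\in\mathcal P$, and $x_0$ lies in the cone that Theorem 2.3(i) assigns to $p$.

**(b2)** $s_n=0$ for $n<n_1$, and $n_1\le s_n\le n$ for $n\ge n_1$.

**Theorem 3.1.** *There are constants $C_1,C_2$, depending only on $\mathcal P$, with the following property. If the conditions $(\mathcal B)$ hold and $n_1\ge C_1\|x_0\|^m|J(p)|^{-M}$, then method (1.4) is well defined, and for $n\ge n_1$*

$$\|x_{n+1}-p\|\le\frac{4C_2}{|J(p)|}\|x_{s_n}-p\|\,\|x_n-p\|\le\frac12\|x_n-p\|. \tag{3.1}$$

*In particular, the convergence is quadratic if $s_n=n$ for $n\ge n_1$.*

**Proof.** The zeros of members of $\mathcal P$ are uniformly bounded. Hence there is $C_2$ such that, for $x,y\in\overline U(p,1)$,

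$$\|V(x)-J(p)(x-p)\|\le C_2\|x-p\|^2,\qquad|J(y)-J(p)|\le C_2\|y-p\|.$$

Let $\|x-p\|\le\|y-p\|\le r:=\min\{1,|J(p)|/(8C_2)\}$. Then $|J(y)|\ge|J(p)|/2$, and

$$\Big\|x-\frac{V(x)}{J(y)}-p\Big\|\le\frac{4C_2}{|J(p)|}\|y-p\|\,\|x-p\|\le\frac12\|x-p\|.$$

Since $|J(p)|$ is uniformly bounded above, (2.2) gives $\|x_{n_1}-p\|\le r$ when $C_1$ is large. Estimate (3.1) follows by induction. □

## 4. Special cases and examples

Method (1.5) is unchanged when $F$ is multiplied by an invertible matrix. The counts below follow from Theorem 2.4; no numerical experiments are reported.

**Example 4.1.** Consider the systems

$$z_j^d+g_j(z_1,\dots,z_k)=0,\qquad\deg g_j<d,\quad1\le j\le k,$$

with all coefficients of modulus at most $1$. Every $v=(w_2^d,\dots,w_k^d)$ with nonzero entries is admissible, and $\Sigma(v)$ consists of the points

$$e^{2\pi ij/(2m+1)}\big(1,\ e^{2\pi ij_2/d}w_2,\ \dots,\ e^{2\pi ij_k/d}w_k\big),\qquad0\le j\le2m,\quad0\le j_2,\dots,j_k<d .$$

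Here $N=k\binom{k+d-1}{k}$. For fixed $d$, the universal set has $O(D\log^{d+1}D)$ points, where $D=d^k$ is the generic number of zeros. For quadratic systems, $(k^2+k+1)(2k+1)2^{k-1}$ points suffice.

**Example 4.2.** Let $g$ be a monic polynomial of degree $d$. The difference scheme of [1, Example 4.3], applied with mesh width $\tau$ to

$$\phi''+g(\phi)=0,\qquad\phi(0)=\phi(1)=0,$$

gives

$$g(z_j)+\tau^{-2}(z_{j-1}-2z_j+z_{j+1})=0,\qquad1\le j\le k,\quad z_0=z_{k+1}=0 .$$

Fix the mesh and let the $d$ lower coefficients of $g$ range over a compact set. Then $N=d$. One set of fewer than $2k(d+1)d^k$ initial points finds all complex solutions for all these $g$, including the singular solutions at bifurcation points.

**Example 4.3.** A quadrature rule turns the Hammerstein equation of [1, Example 4.4] into

$$x-f-A\,(z_1^3,\dots,z_k^3)^T=0,\qquad x=(z_1,\dots,z_k)^T .$$

Suppose that $A$ is fixed and invertible, and that $f$ ranges over a compact subset of $\mathbb C^k$. Multiplication by $-A^{-1}$ gives the leading part of Example 4.1, with $N=k$. Hence $(k+1)(4k+1)3^{k-1}$ initial points find all solutions for all these $f$.

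## 5. Conclusion

For complex polynomial systems of a common degree without zeros at infinity, freezing the Jacobian determinant gives a Newton-like method with a global convergence theory. The basin of every zero contains a truncated cone, whose size is uniform over compact families regardless of multiplicities. Almost every direction leads to a zero from far enough away. When the leading part is fixed, the number of initial points needed is less than $2k(N+1)$ times the generic number of zeros.

Explicit bounds for $R_0$, a faster frozen phase, and systems with zeros at infinity remain open.

## References

[1] I.K. Argyros, S. George, Unified convergence analysis of frozen Newton-like methods under generalized conditions, J. Comput. Appl. Math. 347 (2019) 95–107.

[2] J. Hubbard, D. Schleicher, S. Sutherland, How to find all roots of complex polynomials by Newton's method, Invent. Math. 146 (2001) 1–33.

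[3] B. Bollobás, M. Lackmann, D. Schleicher, A small probabilistic universal set of starting points for finding roots of complex polynomials by Newton's method, Math. Comp. 82 (2013) 443–457.

[4] D. Schleicher, On the efficient global dynamics of Newton's method for complex polynomials, arXiv:1108.5773.

[5] J.H. Hubbard, P. Papadopol, Newton's method applied to two quadratic equations in $\mathbb C^2$ viewed as a global dynamical system, Mem. Amer. Math. Soc. 191 (891) (2008).

[6] A. Griewank, M.R. Osborne, Analysis of Newton's method at irregular singularities, SIAM J. Numer. Anal. 20 (1983) 747–773.

[7] M. Shub, S. Smale, On the existence of generally convergent algorithms, J. Complexity 2 (1986) 2–11.

[8] A.J. Sommese, C.W. Wampler, The Numerical Solution of Systems of Polynomials Arising in Engineering and Science, World Scientific, 2005.

[9] F.H. Branin, Widely convergent method for finding multiple solutions of simultaneous nonlinear equations, IBM J. Res. Develop. 16 (1972) 504–522.

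[10] S. Smale, A convergent process of price adjustment and global Newton methods, J. Math. Econom. 3 (1976) 107–120.

[11] R.P. Brent, On the Davidenko–Branin method for solving simultaneous nonlinear equations, IBM J. Res. Develop. 16 (1972) 434–436.

[12] B. Branner, K. Dias, Classification of complex polynomial vector fields in one complex variable, arXiv:0905.2293.

[13] M. Klimeš, C. Rousseau, Generic 2-parameter perturbations of parabolic singular points of vector fields in $\mathbb C$, arXiv:1710.00883.

[14] T. Mostowski, Lipschitz equisingularity, Dissertationes Math. 243 (1985).

[15] J. Heintz, C.P. Schnorr, Testing polynomials which are easy to compute, in: Proc. 12th ACM Symposium on Theory of Computing, 1980, pp. 262–272.

[16] D.A. Cox, J. Little, D. O'Shea, Using Algebraic Geometry, second ed., Springer, 2005.

[17] K. Strebel, Quadratic Differentials, Springer, 1984.
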